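# A Short Convergence Proof for the Actor-only Algorithm with Deterministic Update Times

Claude

*Autonomous unpublished manuscript*

## Abstract

The Actor-only algorithm (AOA) tunes a softmax policy from two simulations and updates it at deterministic times. The paper introducing it states two main guarantees: almost sure convergence to a neighborhood of the stationary set, and an $\mathcal O(\epsilon^{-2})$ iteration bound. We treat both with a single one-step inequality. The convergence theorem is proved at full strength, without an averaging theorem, a limiting differential equation or a stability theorem. The simplification is to follow two Moreau envelopes of the average cost: each eventually almost stops moving, and their difference vanishes only at stationary points. The iteration bound is false as printed. We give two counterexamples and prove the bound with the corresponding corrections. The same arguments apply to the Safe-Actor-only algorithm (SAOA).

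## 1 Introduction

Policy gradient methods in reinforcement learning (RL) adjust a parameterized policy using observed costs. Monte-Carlo versions wait for an episode to end, so their update times are random. The paper *Actor-only and Safe-Actor-only REINFORCE Algorithms with Deterministic Update Times*, cited below as [AO], instead collects data over blocks fixed in advance. After each block it takes a projected step along a simultaneous perturbation (SPSA) estimate of the gradient.

Three features complicate the analysis. The data are Markovian, the iterates are projected onto a box, and the perturbation size $\delta$ is fixed, so the bias never disappears. We handle all three in discrete time. Our theorems carry the same numbers as their counterparts in [AO].

- We prove the almost sure convergence theorem for AOA as stated in [AO] (Theorem 1). The proof also covers step sizes that are not square summable. The fixed-multiplier theorem for SAOA follows at once (Theorem 2).
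- We show that the finite-time theorem of [AO] cannot be proved as printed (Proposition 1). The projection can keep the gradient away from zero, and so can a fixed $\delta$.
- We prove the $\mathcal O(\epsilon^{-2})$ bound for the projected gradient, with $\delta$ of order $\epsilon^{1/4}$ (Theorem 3). It holds for the ordinary gradient when all stationary points are interior, or when the projection is omitted and mixing is uniform. Theorem 4 is an analogue for SAOA. These bounds count parameter updates, not samples.

## 2 Related Work

**Persistent bias:** The proof of Theorem 1 in [AO] invokes Theorem 4.1 of Bhatnagar et al. (2000) to average the Markov noise. It then passes to a projected ordinary differential equation (ODE), compares it with the gradient ODE, and applies Hirsch's perturbation lemma.

General results on biased methods also go through continuous time. Tadić & Doucet (2017) use chain recurrence and the theorems of Yomdin and Łojasiewicz. Bolte et al. (2024) use differential inclusions for deterministic semialgebraic problems. Paul et al. (2026) use input-to-state stability. The principle behind our Lemma 4, that a Lyapunov function can oscillate only across nearly critical values, comes from the first two of these works. For the unbiased case, see Benaïm (1999).

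**Moreau envelopes:** Davis & Drusvyatskiy (2019) introduced the envelope as a Lyapunov function for nonconvex projected stochastic gradient methods. Our Lemma 3 and the summation in Theorem 3 are their calculation with a bias term. Li & Milzarek (2022) obtain almost sure convergence for unbiased gradients by estimating excursions of the iterates. Alacaoglu & Lyu (2023) treat dependent data with asymptotically vanishing bias.

**Other ingredients:** The SPSA expansion goes back to Spall (1992). The Poisson-equation treatment of Markov noise is classical (Benveniste et al., 1990). Measuring stationarity by a difference of two regularizations is the idea of the D-gap function (Peng, 1997). The step we have not seen elsewhere is the use of such a difference to pass from "nearly stationary infinitely often" to "nearly stationary from some time on".

## 3 Background

**Average cost:** Consider a Markov decision process (MDP) with finitely many states and actions and bounded single-stage costs, the negatives of the rewards. As in [AO], the policies are
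$$\pi^\theta(s,a)\propto\exp(\theta^\top\phi(s,a)),\qquad\theta\in\mathbb R^d.$$
Let $P_\theta$ be the transition matrix and $c_\theta$ the vector of expected single-stage costs under $\pi^\theta$. The following assumption is in force throughout.

**Assumption 1.** *Every $P_\theta$ is ergodic.*

Let $\mu_\theta$ be the stationary distribution. The average cost, denoted $\bar J$ in [AO], is $J(\theta)=\mu_\theta c_\theta$.

**Stationarity:** Let $\mathcal C\subset\mathbb R^d$ be a compact box and $\Lambda$ the Euclidean projection onto it. The stationary set is
$$K=\{x\in\mathcal C:\langle\nabla J(x),y-x\rangle\ge0\ \text{ for all }y\in\mathcal C\}.$$
Read coordinate by coordinate, this is definition (14) of [AO]. Put $K^\gamma=\{x\in\mathcal C:\operatorname{dist}(x,K)<\gamma\}$.

Let $L>0$ be a Lipschitz constant of $\nabla J$ on $\mathcal C$, which exists by Lemma 1. The projected gradient
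$$\Gamma(x)=3L\Big(x-\Lambda\big(x-\tfrac1{3L}\nabla J(x)\big)\Big)$$
vanishes exactly on $K$. It equals $\nabla J(x)$ when the projection in this formula is inactive.

**Standard results used:**

- A martingale bounded in $L^2$ converges almost surely.
- Sard's theorem (Sard, 1942): the critical values of a $C^\infty$ real function on an open subset of a Euclidean space form a Lebesgue null set.
- Ville's inequality: a nonnegative supermartingale started at $1$ ever exceeds $t>0$ with probability at most $1/t$. This is needed only for step sizes that are not square summable.

The letter $C$ denotes constants that may depend on the MDP, the features, the box and $L$. They never depend on $\delta\in(0,1]$ or on time.

## 4 The Algorithms

### 4.1 Actor-only Algorithm (AOA)

Fix $0<\sigma''<\sigma'''\le1$ and put $\alpha_j=(1+j)^{-\sigma'''}$ and $\beta_j=(1+j)^{-\sigma''}$. The update times are
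$$n_0=0,\qquad n_{k+1}=\min\Big\{n>n_k:\sum_{j=n_k+1}^{n}\alpha_j\ge\tau_k\Big\},\qquad\tau_k=\beta_{n_k}.$$
Block $k$ is $I_k=\{n_k+1,\dots,n_{k+1}\}$. Its total weight is $b_k=\sum_{j\in I_k}\alpha_j$, and its largest weight is $\bar\alpha_k=\alpha_{n_k+1}$.

Start from $\theta_0\in\mathcal C$. Let $\mathbb E_k$ denote expectation given everything before block $k$. At the start of that block, draw $\Delta_k$ uniformly from $\{\pm1\}^d$, independently of the past. During the block, one simulation follows $\pi^{\theta_k}$ and incurs costs $c_j$. The other follows $\pi^{\theta_k+\delta\Delta_k}$ and incurs costs $c_j^+$. Given the joint past, each moves according to the MDP. The update is
$$\theta_{k+1}=\Lambda(\theta_k-b_kG_k),\qquad G_k=\frac{\Delta_k}{\delta b_k}\sum_{j\in I_k}\alpha_j(c_j^+-c_j).\tag{1}$$
This is recursion (13) of [AO]. Since $\tau_k\le b_k\le\tau_k+\bar\alpha_k$ and $n_k\ge k$, we have
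$$b_k\le2\beta_k,\qquad\sum_kb_k=\infty,\qquad\bar\alpha_k/b_k\to0,\qquad\|G_k\|\le C/\delta.\tag{2}$$

Each simulation keeps its own state, following the description in [AO] of two parallel simulations. The pseudocode there writes the same state for both, which cannot be meant literally: with costs depending only on the state, $\theta_k$ would never move.

### 4.2 Safe-Actor-only Algorithm (SAOA)

SAOA has bounded constraint costs $g_1,\dots,g_N$ with thresholds $\nu_1,\dots,\nu_N$. It applies (1) to the costs $c_j+\sum_q\eta_q(j)(g_q(j)-\nu_q)$, and the exponents of $\beta$ and $\alpha$ are called $\sigma_4$ and $\sigma_5$. For fixed $\eta$, the average of these costs is the Lagrangian $\bar{\mathcal L}(\theta,\eta)$.

We use only three properties of the multiplier update. The vector $\eta(j)$ is determined before step $j$, it stays in a fixed box, and $\|\eta(j+1)-\eta(j)\|\le C(1+j)^{-\sigma_6}$. For SAOA, constants may also depend on the constraint data and this box.

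## 5 Asymptotic Convergence Analysis

Complete proofs for this section are in Appendix A.1.

### 5.1 Asymptotic Analysis of AOA

**Lemma 1.** *$J$ is $C^\infty$ on $\mathbb R^d$, and there are vectors $u_\theta$, smooth in $\theta$, with $u_\theta-P_\theta u_\theta=c_\theta-J(\theta)\mathbf 1$.*

**Lemma 2.** *With $q_k=\bar\alpha_k/(\delta^2b_k)$,*
$$\|\mathbb E_kG_k-\nabla J(\theta_k)\|^2\le C(\delta^4+q_k),\qquad\mathbb E_k\|G_k\|^2\le C(1+q_k).$$

For $\lambda\in\{L,2L\}$ and $x\in\mathcal C$, define the Moreau envelope and its gap:
$$V_\lambda(x)=\min_{y\in\mathcal C}\big\{J(y)+\lambda\|y-x\|^2\big\},\qquad D_\lambda(x)=J(x)-V_\lambda(x)\ge0.$$
The minimizer is unique by strong convexity. The function $V_\lambda$ is Lipschitz on $\mathcal C$, being a minimum of uniformly Lipschitz functions. If $D_\lambda(x)=0$, then $x$ itself is the minimizer, and first-order optimality gives $x\in K$.

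**Lemma 3.** *There is a constant $C_0>0$ such that, with $e_k=C_0(\delta^4+b_k+q_k)$ and $\lambda\in\{L,2L\}$,*
$$\mathbb E_kV_\lambda(\theta_{k+1})\le V_\lambda(\theta_k)-2\lambda b_k\big(D_\lambda(\theta_k)-e_k\big).\tag{3}$$

For a bounded sequence, write $\operatorname{osc}=\limsup-\liminf$. Let $\ell_\lambda(\omega)$ be the Lebesgue measure of the compact set
$$S_\lambda(\omega)=\{V_\lambda(x):x\in\mathcal C,\ D_\lambda(x)\le\omega\}.$$

**Lemma 4.** *Let $\omega=3C_0\delta^4$ and $\lambda\in\{L,2L\}$. Almost surely,*
$$\liminf_kD_\lambda(\theta_k)\le\omega\qquad\text{and}\qquad\operatorname{osc}V_\lambda(\theta_k)\le\ell_\lambda(\omega).$$

**Theorem 1.** *For every $\gamma>0$ there is $\delta_0>0$ with the following property. For each $\delta\in(0,\delta_0]$, almost surely $\theta_k\in K^\gamma$ for all large $k$.*

**Idea of the proof:** Sard's theorem gives $\ell_\lambda(\omega)\to0$ as $\omega\to0$, so for small $\delta$ both envelopes almost converge. Their difference $V_{2L}-V_L$ is at most $D_L$, so it is small infinitely often. It is therefore small from some time on, and this difference can be small only near $K$.

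**Remark 1** (Comparative analysis). Table 1 lists what each approach needs to control all late iterates. Our proof follows two real sequences. It never interpolates the iterates, constructs a projected flow, or estimates the duration of an excursion. It also needs no stability property of $K$. This matters because the proof in [AO] treats $K$ as asymptotically stable, although $K$ may contain saddle points and local maxima.

Table 1: Routes to asymptotic stationarity.

| Work | Persistent bias | Projection | Main tools |
|---|---|---|---|
| [AO] | yes | yes | averaging theorem, two ODEs, Hirsch's lemma |
| Tadić & Doucet (2017), Theorem 2.1 | yes | no | chain recurrence, Yomdin and Łojasiewicz theorems |
| Bolte et al. (2024) | yes | no | differential inclusions, semialgebraic geometry |
| Paul et al. (2026) | yes | strongly convex case | differential inclusions, input-to-state stability |
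| Li & Milzarek (2022) | no | yes | one envelope, excursion estimates |
| This paper | yes | yes | two envelopes, Sard's theorem |

### 5.2 Asymptotic Analysis of SAOA

As in Theorem 2 of [AO], the multiplier is held at a given value.

**Theorem 2.** *For fixed $\eta$, Theorem 1 holds for SAOA with $\bar{\mathcal L}(\cdot,\eta)$ in place of $J$.*

## 6 Finite Time Analysis

Complete proofs for this section are in Appendix A.2.

### 6.1 Finite Time Analysis of AOA

Theorem 3 of [AO] takes $\sigma'''=1$ and $\sigma''=1/2$, and gives the $k$th update the step size $\min\{1/L,\beta_k\}$. The step size in (1) is set by the block threshold, so in this section
$$\tau_k=\min\{1/L,\beta_k\}.\tag{4}$$
The earlier threshold $\beta_{n_k}$ would give steps of order $1/k$ instead. Properties (2), and hence Lemmas 2 and 3, hold under (4) as well.

That theorem asserts that $\min_{k\le m}\mathbb E\|\nabla J(\theta_k)\|^2\le\epsilon$ for $m=\mathcal O(\epsilon^{-2})$. It uses the following mixing condition (Assumption 3 there), which we need only in Theorem 3(b).

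**Assumption 2.** *There are $\vartheta>0$ and $\rho\in(0,1)$ such that $d_{TV}(P_\theta^t(s,\cdot),\mu_\theta)\le\vartheta\rho^t$ for all $\theta,s,t$.*

**Proposition 1.** *There are MDPs satisfying Assumptions 1 and 2 of each of the following kinds.*

*(a) $\|\nabla J\|^2>1/36$ everywhere on $\mathcal C$.*

*(b) $K$ is a single interior point, yet $\inf_k\mathbb E\|\nabla J(\theta_k)\|^2>0$ for every fixed $\delta\in(0,1]$.*

These examples correspond to two steps of the proof in [AO]. The projection is dropped in inequality (50) there. Also, the term $I_2$, which is of order $\delta$, is bounded by a multiple of $\beta_m$. A correct statement has to account for the boundary and let $\delta$ depend on $\epsilon$.

**Theorem 3.** *Let $\sigma'''=1$ and $\sigma''=1/2$, and use (4). For all $m\ge1$ and $\delta\in(0,1]$,*
$$\min_{k<2m}\mathbb E\|\Gamma(\theta_k)\|^2\le C\Big(\frac1{\sqrt m}+\delta^4+\frac1{m\delta^2}\Big).\tag{5}$$
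*Hence, for $\epsilon\in(0,1]$ and $\delta$ a sufficiently small constant multiple of $\epsilon^{1/4}$, the left side is at most $\epsilon$ after $\mathcal O(\epsilon^{-2})$ updates. The same conclusions hold with $\nabla J$ in place of $\Gamma$ if either*

*(a) $K$ lies in the interior of $\mathcal C$, or*

*(b) the projection is omitted (that is, $\mathcal C=\mathbb R^d$) and Assumption 2 holds.*

**Remark 2** (Comparative analysis). Case (b) is the recursion that the proof in [AO] actually manipulates. Our proof needs no mixing-time burn-in and consists of summing (3). The result is an iteration bound. Under (4), $m$ updates use $\exp(\Theta(\sqrt m))$ transitions, so we do not obtain the $\mathcal O(\epsilon^{-2})$ *sample* complexity announced in [AO].

### 6.2 Finite Time Analysis of SAOA

Now the multiplier moves. Let $\eta_k=\eta(n_k+1)$. Choose $L$ to be valid for all multipliers, and let $\Gamma(\cdot,\eta)$ be the projected gradient of $\bar{\mathcal L}(\cdot,\eta)$.

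**Theorem 4.** *Let $\sigma_6=1$, $\sigma_5=0.99$ and $\sigma_4\in[0.49,0.5]$, and use (4). For all $m\ge1$ and $\delta\in(0,1]$,*
$$\min_{k<2m}\mathbb E\|\Gamma(\theta_k,\eta_k)\|^2\le C\Big(m^{-\sigma_4}+\delta^4+\frac1{m\delta^2}\Big).$$

With $\delta$ as in Theorem 3, this gives $\mathcal O(\epsilon^{-2})$ updates at $\sigma_4=1/2$. At the value $\sigma_4=0.49$ printed in [AO], it gives only $\mathcal O(\epsilon^{-100/49})$.

## 7 Conclusions

One inequality accounts for both guarantees for AOA. Applied along sample paths to two envelopes, it proves the almost sure convergence theorem in full. Summed in expectation for one envelope, it proves the corrected iteration bound.

## References

[AO] *Actor-only and Safe-Actor-only REINFORCE Algorithms with Deterministic Update Times.* Manuscript.

A. Alacaoglu and H. Lyu. Convergence of first-order methods for constrained nonconvex optimization with dependent data. *ICML*, 2023. arXiv:2203.15797.

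M. Benaïm. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1999.

A. Benveniste, M. Métivier and P. Priouret. *Adaptive Algorithms and Stochastic Approximations.* Springer, 1990.

S. Bhatnagar, M. C. Fu, S. I. Marcus and S. Bhatnagar. Randomized difference two-timescale simultaneous perturbation stochastic approximation algorithms for simulation optimization of hidden Markov models. Technical report, University of Maryland, 2000.

J. Bolte, T. Le, É. Moulines and E. Pauwels. Inexact subgradient methods for semialgebraic functions. arXiv:2404.19517, 2024.

D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.* 29, 2019.

X. Li and A. Milzarek. A unified convergence theorem for stochastic optimization methods. arXiv:2206.03907, 2022.

A. K. Paul, K. Shenoy and A. D. Mahindrakar. Stochastic recursive inclusions under biased perturbations: an input-to-state stability perspective. arXiv:2601.11462, 2026.

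J.-M. Peng. Equivalence of variational inequality problems to unconstrained minimization. *Math. Programming* 78, 1997.

A. Sard. The measure of the critical values of differentiable maps. *Bull. Amer. Math. Soc.* 48, 1942.

J. C. Spall. Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. *IEEE Trans. Automat. Control* 37, 1992.

V. B. Tadić and A. Doucet. Asymptotic bias of stochastic gradient search. arXiv:1709.00291, 2017.

## A Appendix

### A.1 Asymptotic Convergence Analysis

**Proof of Lemma 1:** Fix a state $s_*$ and define $A_\theta u=u-P_\theta u+u(s_*)\mathbf 1$. Then $\mu_\theta A_\theta u=u(s_*)$. If $A_\theta u=0$, it follows that $u(s_*)=0$ and $u=P_\theta u$. By irreducibility $u$ is constant, hence zero.

So $A_\theta$ is invertible, and $u_\theta=A_\theta^{-1}c_\theta$ is smooth because the softmax is. Finally, $J(\theta)=\mu_\theta A_\theta u_\theta=u_\theta(s_*)$, which gives both claims. □

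**Proof of Lemma 2:** Condition on the past and on $\Delta_k$. Consider either simulation, with parameter $x$, states $s_j$ and costs $c_j$. Since $x$ lies in the compact set $\mathcal C+[-1,1]^d$, the vector $u=u_x$ is bounded by a constant. By Lemma 1,
$$c_j-J(x)=M_j+u(s_j)-u(s_{j+1}),$$
where the $M_j$ are bounded martingale differences.

Multiply by $\alpha_j$ and sum over $I_k$. The martingale part has second moment at most $C\sum_{I_k}\alpha_j^2\le C\bar\alpha_kb_k$. Since $\alpha_j$ decreases, summation by parts bounds the rest by $2\bar\alpha_k\|u\|_\infty$. As $\bar\alpha_k\le b_k$, the sum $\sum_{I_k}\alpha_j(c_j-J(x))$ has second moment at most $C\bar\alpha_kb_k$. Applying this to both simulations gives
$$\mathbb E_k\|G_k-H_k\|^2\le Cq_k,\qquad\text{where } H_k=\Delta_k\frac{J(\theta_k+\delta\Delta_k)-J(\theta_k)}{\delta}.\tag{6}$$

By Taylor's formula,
$$H_k=\Delta_k\Delta_k^\top\nabla J(\theta_k)+\tfrac\delta2\Delta_k\big(\Delta_k^\top\nabla^2J(\theta_k)\Delta_k\big)+\mathcal O(\delta^2).$$
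The first term has conditional mean $\nabla J(\theta_k)$. The second is odd in $\Delta_k$ and has mean zero. Thus $\|H_k\|\le C$ and $\|\mathbb E_kH_k-\nabla J(\theta_k)\|\le C\delta^2$. Together with (6), these give both estimates. □

**Proof of Lemma 3:** Put $x=\theta_k$ and let $y$ be the minimizer defining $V_\lambda(x)$. Projection does not increase the distance to $y\in\mathcal C$, so
$$V_\lambda(\theta_{k+1})\le J(y)+\lambda\|x-b_kG_k-y\|^2=V_\lambda(x)-2\lambda b_k\langle G_k,x-y\rangle+\lambda b_k^2\|G_k\|^2.\tag{7}$$
Since $\nabla J$ is $L$-Lipschitz and $\lambda\ge L$,
$$\langle\nabla J(x),x-y\rangle\ge J(x)-J(y)-\tfrac L2\|x-y\|^2\ge D_\lambda(x)+\tfrac L2\|x-y\|^2.$$
Young's inequality then gives
$$\langle\mathbb E_kG_k,x-y\rangle\ge D_\lambda(x)-\tfrac1{2L}\|\mathbb E_kG_k-\nabla J(x)\|^2.$$
Take $\mathbb E_k$ in (7), and use Lemma 2 and $b_k\le2$. □

**Proof of Lemma 4:** Fix $\delta$, put $X_k=V_\lambda(\theta_k)$, and define
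$$Z_k=\frac{X_{k+1}-X_k}{2\lambda b_k}+D_\lambda(\theta_k)-\omega.$$
By (2), $|X_{k+1}-X_k|\le Cb_k/\delta\to0$, so $|Z_k|\le B$ for a deterministic $B=B(\delta)$. Since $e_k\to\omega/3$, inequality (3) gives $\mathbb E_kZ_k\le-\omega/3$ for all $k$ beyond a deterministic index. We claim that almost surely
$$R_m:=\sup_{l\ge m}\sum_{k=m}^{l-1}b_kZ_k\longrightarrow0.\tag{8}$$
Condition (29) of [AO] requires $\sum\beta_k^2<\infty$. In that case the martingale $\sum b_k(Z_k-\mathbb E_kZ_k)$ is bounded in $L^2$ and converges, which proves (8). The remaining exponents are treated at the end of this subsection.

Fix a path on which (8) holds. For all $l\ge m$,
$$X_l-X_m+2\lambda\sum_{k=m}^{l-1}b_k\big(D_\lambda(\theta_k)-\omega\big)\le2\lambda R_m.\tag{9}$$
The sequence $X$ is bounded and $\sum b_k=\infty$, so $\liminf D_\lambda(\theta_k)\le\omega$.

For the second claim, it suffices to show that $S_\lambda(\omega)$ contains the open interval $(\liminf X_k,\limsup X_k)$. Otherwise, as $S_\lambda(\omega)$ is closed, that interval contains some $[t,t+h]$ with $h>0$ that misses $S_\lambda(\omega)$. The sequence crosses $[t,t+h]$ upward infinitely often. So there are arbitrarily large $m\le l$ with
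$$X_{m-1}<t,\qquad X_l>t+h,\qquad X_k\in[t,t+h]\ \text{ for }m\le k<l.$$
For these $k$ we have $D_\lambda(\theta_k)>\omega$. Hence (9) gives
$$h<X_l-X_{m-1}\le2\lambda R_m+|X_m-X_{m-1}|\longrightarrow0,$$
a contradiction. □

**Proof of Theorem 1:** The box is a finite union of relatively open faces. A point of $K$ is either a vertex or a critical point of $J$ restricted to its face. By Sard's theorem, $J(K)$ is a null set. By compactness, the sets $S_\lambda(\omega)$ decrease to $S_\lambda(0)\subset J(K)$ as $\omega\downarrow0$. Therefore $\ell_\lambda(\omega)\to0$.

Let $W=V_{2L}-V_L$. Since $V_{2L}\le J$, we have $W\le D_L$. If $y$ is the minimizer defining $V_{2L}(x)$, using it as a candidate for $V_L(x)$ gives $W(x)\ge L\|y-x\|^2$. For $x\notin K$ we have $y\ne x$, so $W(x)>0$. By continuity, there is $w>0$ with $W\ge w$ on the compact set $\mathcal C\setminus K^\gamma$.

By Lemma 4, almost surely
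$$\limsup W(\theta_k)\le\liminf D_L(\theta_k)+\operatorname{osc}V_L(\theta_k)+\operatorname{osc}V_{2L}(\theta_k)\le\omega+\ell_L(\omega)+\ell_{2L}(\omega).$$
Since $\omega=3C_0\delta^4$, we can choose $\delta_0\le1$ so that the right side is less than $w$ for all $\delta\le\delta_0$. Then $\theta_k\in K^\gamma$ for all large $k$. □

**Proof of Theorem 2:** With $\eta$ fixed, SAOA is AOA for a different bounded cost. □

**Proof of (8) without square summability:** Let $s_0=\min\{1/B,\ \omega/(3B^2)\}$. Since $e^z\le1+z+z^2$ for $|z|\le1$, we have $\mathbb E_ke^{sZ_k}\le1$ for $0\le s\le s_0$ and all large $k$. Also $b_k\le2\beta_m$ for $k\ge m$. So for large $m$,
$$\exp\Big(\frac{s_0}{2\beta_m}\sum_{k=m}^{l-1}b_kZ_k\Big),\qquad l\ge m,$$
is a supermartingale started at $1$. Ville's inequality gives
$$\mathbb P\big(R_m>\sqrt{\beta_m}\big)\le\exp\big(-s_0/(2\sqrt{\beta_m})\big).$$
This is summable in $m$ for every $\sigma''>0$, and the Borel–Cantelli lemma gives (8). □

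### A.2 Finite Time Analysis

**Proof of Proposition 1:** Take $d=1$, actions $\{0,1\}$ and $\phi(s,a)=a$. Action $1$ then has probability $p(\theta)=e^\theta/(1+e^\theta)$. Both chains below reach stationarity in one step.

(a) Take one state, cost $a$, and $\mathcal C=[-1,1]$. Then $J=p$, and $J'\ge e/(1+e)^2>1/6$ on $\mathcal C$.

(b) Let the state be the previous action, let the cost be $(s-\frac14)(a-\frac14)$, and let $\mathcal C=[-2,0]$. Then $J=(p-\frac14)^2$ and $K=\{\theta^*\}$, where $\theta^*=-\log3$. Start at $\theta_0=0$, with both simulations in the same state and sampled independently. For each $k$, with positive probability they take identical actions up to time $n_k$, so that $\theta_k=0$. Hence every $\mathbb EJ'(\theta_k)^2$ is positive, and it remains to bound the lower limit.

By (6), $\mathbb E_kG_k=f(\theta_k)+o(1)$ uniformly, where
$$f(\theta)=\frac{p(\theta+\delta)-p(\theta-\delta)}{2\delta}\Big(p(\theta+\delta)+p(\theta-\delta)-\frac12\Big).$$
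The function $p$ is increasing, and it is strictly convex on $(-\infty,0]$, which contains $\theta^*\pm\delta$. So $f>0$ on $[\theta^*,0]$. By continuity, $f\ge2\kappa$ on $[x,0]$ for some $\kappa>0$ and $x\in(-2,\theta^*)$.

Put $Y_k=\max\{\theta_k-x,0\}\in[0,2]$. For large $k$,
$$\mathbb E_kY_{k+1}^2\le Y_k^2-2\kappa b_kY_k+Cb_k^2\le(1-\kappa b_k)Y_k^2+Cb_k^2.$$
Since $b_k\to0$ and $\sum b_k=\infty$, we get $\mathbb EY_k^2\to0$. Thus $\theta_k\le(x+\theta^*)/2$ with probability tending to one, and $\liminf\mathbb EJ'(\theta_k)^2>0$. □

**Proof of Theorem 3:** Let $z=\Lambda(x-\nabla J(x)/(3L))$. The projection inequality gives $\langle\nabla J(x),z-x\rangle\le-3L\|z-x\|^2$. Therefore
$$V_L(x)\le J(z)+L\|z-x\|^2\le J(x)-\tfrac{3L}2\|z-x\|^2,$$
which says that $\|\Gamma\|^2\le6LD_L$.

Take expectations in (3) with $\lambda=L$ and sum over $m\le k<2m$. Since $V_L$ is bounded,
$$\min_{m\le k<2m}\mathbb ED_L(\theta_k)\le\frac{C}{\sum_{k=m}^{2m-1}b_k}+\max_{m\le k<2m}e_k.\tag{10}$$
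Under (4), both $\tau_k$ and $b_k$ are of order $k^{-1/2}$ for $k\ge1$. Moreover,
$$\log(1+n_k)\ge\sum_{j=1}^{n_k}\alpha_j=\sum_{i<k}b_i\ge k\tau_k,$$
so $\bar\alpha_k/b_k\le e^{-k\tau_k}/\tau_k\le C/k$. Substituting these bounds in (10) gives (5).

(a) In this case $\nabla J=0$ on $K$, so $\Gamma=\nabla J$ on an open neighborhood of $K$. On the rest of $\mathcal C$, which is compact, $\Gamma$ is continuous and nonzero. Hence $\|\nabla J\|\le C\|\Gamma\|$ on $\mathcal C$.

(b) Here $\Gamma=\nabla J$. The proof of (5) used compactness only to bound $u_\theta$, $J$ and the first three derivatives of $J$, so it suffices to bound these on $\mathbb R^d$. Given a vector $v$, put $\tilde v=\sum_{t\ge0}P_\theta^t(v-(\mu_\theta v)\mathbf 1)$. Assumption 2 gives $\|\tilde v\|_\infty\le2\vartheta\|v\|_\infty/(1-\rho)$, and
$$A_\theta^{-1}v=\tilde v+\big(\mu_\theta v-\tilde v(s_*)\big)\mathbf 1.$$
So $A_\theta^{-1}$ is uniformly bounded. Each derivative of the softmax is bounded on $\mathbb R^d$. Differentiating $u_\theta=A_\theta^{-1}c_\theta$ and using $J(\theta)=u_\theta(s_*)$ gives the required bounds. □

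**Proof of Theorem 4:** Define $V_L(\cdot,\eta)$ and $D_L(\cdot,\eta)$ from $\bar{\mathcal L}(\cdot,\eta)$. The costs are affine in the bounded vector $\eta$, so the constants in Lemmas 2 and 3 are uniform in $\eta$.

Put $r_k=(1+n_k)^{-0.01}$. For $j\in I_k$ we have $(1+j)^{-1}\le r_k\alpha_j$, so the multiplier moves by at most $Cr_kb_k$ during block $k$. Freezing it at $\eta_k$ changes $G_k$ by at most $Cr_kb_k/\delta$. Replacing $\eta_k$ by $\eta_{k+1}$ changes the envelope by at most $Cr_kb_k$. The proof of Lemma 3 therefore gives (3) for $V_L(\theta_k,\eta_k)$, with $e_k$ increased by $C(r_k+r_k^2b_k^2/\delta^2)$.

For $k\ge1$,
$$100/r_k\ge\sum_{j=1}^{n_k}\alpha_j\ge k\tau_k,$$
so $r_k\le Ck^{\sigma_4-1}$. Also $\bar\alpha_k\le r_k^{99}$, and $b_k$ is of order $k^{-\sigma_4}$. Since $\sigma_4\le1/2$, the enlarged error is at most $C\big(k^{-\sigma_4}+\delta^4+1/(k\delta^2)\big)$. The first term on the right of (10) is at most $Cm^{\sigma_4-1}\le Cm^{-\sigma_4}$. The result follows from (10) and $\|\Gamma\|^2\le6LD_L$. □
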